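\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\D}{\mathscr{D}}
\renewcommand{\P}{\mathscr{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\1}{\mathbf{1}}

\title{A short proof of duality for portfolio optimization\\ with two quasiconvex risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
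\maketitle

\begin{abstract}
We consider the minimization of one risk measure over long-only portfolios under a bound on a second one. For a convex objective and a quasiconvex constraint, Ararat (2021) found a dual problem with no duality gap and showed that its Lagrange multipliers are optimal portfolios. We derive both theorems from one identity, which we prove directly by separating a compact convex set from a closed convex set. On the simplex, the identity gives the first theorem; on a single point, it gives the second. No dual representation, minimax theorem, constraint qualification or subdifferential is used. The argument removes the regularity assumptions of the original theorems and does not require a dual solution to exist. As a consequence, Ararat's duality theorem for a quasiconvex objective becomes a special case.

\medskip\noindent
\textbf{Keywords and phrases:} portfolio optimization, quasiconvex risk measure, strict separation, duality gap, Lagrange multiplier

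\medskip\noindent
\textbf{Mathematics Subject Classification (2020):} 90C25, 90C46, 91G10, 91G70.
\end{abstract}

\section{Introduction}\label{intro}

A risk measure ranks uncertain payoffs by attaching a number to each of them. The axiomatic theory began with the coherent risk measures of \citet{artzner}. In the much wider class studied by \citet{cmmm} and \citet{dk}, only two requirements remain: a larger payoff is no riskier, and a mixture of two payoffs is no riskier than the worse of the two. These functionals are called \emph{quasiconvex risk measures}.

Portfolio selection with one such functional is treated in \citet{mr}. \citet{aa} consider two coherent risk measures, one to be minimized and one to be kept below a threshold, and recover optimal portfolios as Lagrange multipliers of a dual problem. \citet{ararat} carries this program over to quasiconvex risk measures. His two main results concern a convex objective: Theorem~4.8 there states that the duality gap is zero, and Theorem~4.11 states that optimal Lagrange multipliers of the dual problem exist and are optimal portfolios. (We use the numbering of the arXiv version.)

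These are, to our knowledge, the only proofs of the two theorems in the literature, and they draw on a number of tools. The first combines the representation theorem of \citet{dk}, the conjugacy of indicator and support functions, the minimax theorem of \citet{sion}, and Lagrange duality for an auxiliary problem. The second adds a multiplier theorem of \citet{bl}, chain and sum rules for subdifferentials, and the Pshenichnyi--Rockafellar optimality condition. Four assumptions on the dual functions are introduced so that these tools apply.

The purpose of this paper is to prove both theorems from the strict separation theorem alone, without those four assumptions. The key observation is that the two penalty terms in the dual objective add up to the infimum of a linear functional over one closed convex set $C$. A number $c$ lies below the optimal risk exactly when a certain polytope, built from the portfolio returns and $c$, misses $C$. A hyperplane between the two sets, suitably normalized, is then a dual feasible point with value greater than $c$. The multipliers need no existence theorem of their own, because they turn out to be the minimizers of a lower semicontinuous function on the simplex.

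The techniques involved are classical. That compactness closes a duality gap is a standard principle of conjugate duality \citep{rock}, and \citet{bz} use separation to give a brief proof of Fan's minimax theorem. Our tilting of a vertical hyperplane is borrowed from the usual proof of the Fenchel--Moreau theorem; see \citet[Section~1.4]{brezis}. The relation between penalty functions and convex conjugates, of which \eqref{inf} below is an elementary instance, is worked out in \citet[Proposition~2.15, Remark~2.16]{aygun}. Formula \eqref{lag} is obtained by other means within the proof of \citet[Theorem~4.11]{ararat}. Our contribution is the reduction of both theorems to the single separation argument in Proposition~\ref{key}.

Section~\ref{setup} collects the definitions, and Section~\ref{problem} states the primal and dual problems. Section~\ref{convex} proves the two main results (Theorems~\ref{thm1} and~\ref{thm2}). Section~\ref{quasi} deduces the result for a quasiconvex objective, and Section~\ref{ex} gives an example outside the scope of the original theorems.

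\section{Risk measures and separation}\label{setup}

Fix a probability space and conjugate exponents $p,q\in[1,+\infty]$. We give $L^p$ its norm topology if $p<+\infty$ and the topology $\sigma(L^\infty,L^1)$ if $p=+\infty$. In either case $L^p$ is a Hausdorff locally convex space, and its continuous linear functionals are the maps $Y\mapsto\E[VY]$ with $V\in L^q$. Inequalities hold almost surely for random variables and componentwise for vectors; a subscript $+$ marks the cone of nonnegative elements. We set $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

Let $\rho\colon L^p\to(-\infty,+\infty]$ be \emph{proper}, that is, finite at some point. Its \emph{acceptance sets} and its \emph{minimal penalty function} are
\[
\A^t:=\{Y\in L^p\mid\rho(Y)\le t\},\qquad
\alpha(V,t):=\sup_{Y\in\A^t}\E[-VY],\qquad t\in\R,\ V\in L^q_+.
\]
We call $\rho$ a \emph{quasiconvex risk measure} if every $\A^t$ is convex and $\rho$ is \emph{monotone}, meaning that $\rho(Y)\ge\rho(Y')$ whenever $Y\le Y'$. It is lower semicontinuous if every $\A^t$ is closed.

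The following form of the Hahn--Banach theorem is the only result from convex analysis that we use.

\begin{theorem}\label{sep}
\textup{\citep[Theorem~3.4(b)]{rudin}} Let $B,C$ be disjoint nonempty convex subsets of a real Hausdorff locally convex space, with $B$ compact and $C$ closed. Then some continuous linear functional $\ell$ satisfies $\max_B\ell<\inf_C\ell$.
\end{theorem}

We say that such a functional \emph{separates $B$ from $C$}.

\section{The portfolio problem and its dual}\label{problem}

Let $X=(X_1,\dots,X_n)^\T$ be a vector of asset returns in $L^p$, let $\1=(1,\dots,1)^\T$, and let
\[
\W:=\{w\in\R^n_+\mid\1^\T w=1\}.
\]
For $j\in\{1,2\}$, let $\rho_j$ be a proper lower semicontinuous quasiconvex risk measure with acceptance sets $\A_j^t$ and minimal penalty function $\alpha_j$. Given $r\in\R$, the portfolio problem is
\begin{equation}
p(r):=\inf\big\{\rho_1(w^\T X)\mid\rho_2(w^\T X)\le r,\ w\in\W\big\}.\tag{$\P(r)$}
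\end{equation}

To state the dual problem, put
\[
\tilde\alpha_1(V_1):=\inf_{t\in\R}\big(t-\alpha_1(V_1,t)\big),\qquad V_1\in L^q_+.
\]
\citet{ararat} also writes this with $\sup_{s<t}\alpha_1(V_1,s)$ in place of $\alpha_1(V_1,t)$. The value is the same, since $\inf_t\inf_{s<t}(t-\alpha_1(V_1,s))=\inf_s(s-\alpha_1(V_1,s))$. For $V=(V_1,V_2)\in\V:=L^q_+\times L^q_+$, we abbreviate
\[
a(V):=\tilde\alpha_1(V_1)-\alpha_2(V_2,r),\qquad m(V):=\E[V_1X]+\E[V_2X]\in\R^n.
\]
The dual problem of \citet{ararat} is
\begin{equation}
d(r):=\sup\big\{a(V)-y\mid m(V)\le y\1,\ V\in\V,\ y\in\R\big\}.\tag{$\D(r)$}
\end{equation}
Relaxing its inequality constraint gives the Lagrangian
\[
L(V,y;w):=a(V)-y-w^\T\big(m(V)-y\1\big).
\]
An \emph{optimal Lagrange multiplier} is a vector $w\in\R^n_+$ with $\sup_{V\in\V,\,y\in\R}L(V,y;w)=d(r)$.

\section{Duality when the principal risk measure is convex}\label{convex}

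Throughout this section we make the following assumption.

\begin{assumption}\label{ass}
The functional $\rho_1$ is convex, and $\A_2^r\neq\emptyset$.
\end{assumption}

This is implied by the hypotheses of each of the two original theorems; see Remark~\ref{compare}.

\subsection{First main result: equality of the optimal values}

We work in the product space $\Z:=L^p\times L^p\times\R$, with the cone $\Z_+:=L^p_+\times L^p_+\times\R_+$ and the vector $e:=(0,0,1)$. A continuous linear functional on $\Z$ that is nonnegative on $\Z_+$ and equals $1$ at $e$ has the form
\[
\ell_V(Y_1,Y_2,t):=\E[V_1Y_1]+\E[V_2Y_2]+t
\]
for some $V\in\V$. Consider the set
\[
C:=\{(Y_1,Y_2,t)\in\Z\mid\rho_1(Y_1)\le t,\ \rho_2(Y_2)\le r\}.
\]
Up to the order of the coordinates, $C$ is the product of the epigraph of $\rho_1$ and $\A_2^r$, so it is nonempty, closed and convex. Monotonicity gives $C+\Z_+\subseteq C$. By the definitions of the penalty functions,
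\begin{equation}\label{inf}
a(V)=\inf_{t\in\R,\,Y_1\in\A_1^t}\big(t+\E[V_1Y_1]\big)+\inf_{Y_2\in\A_2^r}\E[V_2Y_2]=\inf_C\ell_V<+\infty,\qquad V\in\V.
\end{equation}

For $w\in\R^n$, let $g(w):=\rho_1(w^\T X)$ if $\rho_2(w^\T X)\le r$, and $g(w):=+\infty$ otherwise. Then $p(r)=\inf_\W g$, and for $t\in\R$,
\begin{equation}\label{member}
g(w)\le t\quad\Longleftrightarrow\quad(w^\T X,w^\T X,t)\in C.
\end{equation}

\begin{proposition}\label{key}
For every nonempty compact convex set $K\subseteq\R^n$,
\[
\inf_{w\in K}g(w)=\sup_{V\in\V}\Big(a(V)-\max_{w\in K}w^\T m(V)\Big).
\]
\end{proposition}

\begin{proof}
If $w\in K$ and $g(w)<+\infty$, then \eqref{inf} and \eqref{member} give $a(V)\le w^\T m(V)+g(w)$ for every $V\in\V$. This proves ``$\ge$''.

Conversely, let $c<\inf_Kg$ be a real number. By \eqref{member}, the compact convex set
\[
B:=\{(w^\T X,w^\T X,c)\mid w\in K\}
\]
misses $C$. By Theorem~\ref{sep}, some $\ell$ separates $B$ from $C$.

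As $\ell(e)$ may vanish, we tilt $\ell$ slightly. Choose $Y_1$ with $\rho_1(Y_1)\in\R$ and $Y_2\in\A_2^r$, and let $\ell'$ separate the point $z:=(Y_1,Y_2,\rho_1(Y_1)-1)\notin C$ from $C$. Since $z+e\in C$, we have $\ell'(e)>0$. Both $\ell$ and $\ell'$ are bounded below on $C$, and $C+\Z_+\subseteq C$, so both are nonnegative on $\Z_+$. Since $\ell'$ is bounded below on $C$ and bounded above on $B$, the functional $\ell+\varepsilon\ell'$ still separates $B$ from $C$ for small $\varepsilon>0$. Dividing it by its value at $e$, which is positive, we obtain a functional $\ell_V$ with $V\in\V$ and
\[
c+\max_{w\in K}w^\T m(V)=\max_B\ell_V<\inf_C\ell_V=a(V).
\]
Thus the supremum exceeds $c$, which proves ``$\le$''.
\end{proof}

\begin{theorem}\label{thm1}
Under Assumption~\ref{ass}, we have $p(r)=d(r)$.
\end{theorem}

\begin{proof}
For fixed $V$, the smallest $y$ allowed in $(\D(r))$ is $\max_im_i(V)=\max_{w\in\W}w^\T m(V)$. Hence the claim is Proposition~\ref{key} with $K=\W$.
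\end{proof}

\subsection{Second main result: multipliers are the optimal portfolios}

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass} hold. Suppose that $p(r)<+\infty$, which is the case whenever $(\D(r))$ has an optimal solution. Then optimal Lagrange multipliers exist, and they are exactly the optimal solutions of $(\P(r))$.
\end{theorem}

\begin{proof}
If $(V^*,y^*)$ solves $(\D(r))$, then $p(r)=a(V^*)-y^*<+\infty$ by Theorem~\ref{thm1} and \eqref{inf}.

Let $w\in\R^n_+$. Proposition~\ref{key} with $K=\{w\}$ reads $\sup_{V\in\V}(a(V)-w^\T m(V))=g(w)>-\infty$. Since $L(V,y;w)=a(V)-w^\T m(V)+y(\1^\T w-1)$, it follows that
\begin{equation}\label{lag}
\sup_{V\in\V,\,y\in\R}L(V,y;w)=\begin{cases}g(w)&\text{if }w\in\W,\\+\infty&\text{otherwise.}\end{cases}
\end{equation}
As $d(r)=p(r)<+\infty$, the vector $w$ is an optimal Lagrange multiplier if and only if $w\in\W$ and $g(w)=p(r)$, that is, if and only if $w$ solves $(\P(r))$. Such a vector exists because $\W$ is compact and $g$ is lower semicontinuous by \eqref{member}.
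\end{proof}

\begin{remark}\label{compare}
Theorems~\ref{thm1} and~\ref{thm2} together contain Theorems~4.8 and~4.11 of \citet{ararat}. Both of the latter assume that $\rho_1$ is convex. Both also require $\alpha_2(V_2,r)\in\R$ for some $V_2$, through Assumption~4.3 and Assumption~4.10 of that paper, respectively, and this forces $\A_2^r\ne\emptyset$. We need nothing else from these two assumptions, and nothing from the semicontinuity and growth conditions in Assumptions~4.2 and~4.6 there. The ``equality constraint'' mentioned once in Theorem~4.11 is to be read as the inequality constraint, since $(\D(r))$ has no equality constraint.
\end{remark}

\begin{remark}
Our definition of a multiplier is the one used in the proof of \citet[Theorem~4.11]{ararat}. It agrees with the Kuhn--Tucker definition at any optimal solution $(V^*,y^*)$ of $(\D(r))$. Indeed, for $w\in\R^n_+$,
\[
d(r)=a(V^*)-y^*\le L(V^*,y^*;w)\le\sup_{V\in\V,\,y\in\R}L(V,y;w),
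\]
and the two ends are equal exactly when complementary slackness holds and $(V^*,y^*)$ maximizes the Lagrangian.
\end{remark}

\begin{remark}
Given \eqref{inf}, one could also reach Proposition~\ref{key} through general theory, by applying the Fenchel--Moreau theorem to $\rho_1$ and to the indicator function of $\A_2^r$, and then a minimax theorem on $K$. The proof above does the work of all three steps at once, because Theorem~\ref{sep} handles a compact convex set as easily as a point.
\end{remark}

\section{Duality when the principal risk measure is quasiconvex}\label{quasi}

We now drop Assumption~\ref{ass}. In this setting, \citet[Section~5]{ararat} approaches $(\P(r))$ by bisection on a level $t\in\R$. Each step asks whether
\[
S(t,r):=\{w\in\W\mid w^\T X\in\A_1^t\cap\A_2^r\}
\]
is nonempty, and the question is answered through the problem
\begin{equation}\label{feasdual}
\sup\big\{-\alpha_1(V_1,t)-\alpha_2(V_2,r)-y\mid m(V)\le y\1,\ V\in\V,\ y\in\R\big\}.
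\end{equation}
Its optimal Lagrange multipliers are defined as in Section~\ref{problem}. The next result contains \citet[Theorem~5.2]{ararat}, whose second part has hypotheses that force $\A_1^t$ and $\A_2^r$ to be nonempty.

\begin{corollary}
Let $t\in\R$.
\begin{enumerate}
\item[(i)] The value of \eqref{feasdual} is $0$ if $S(t,r)\ne\emptyset$, and $+\infty$ otherwise.
\item[(ii)] If $\A_1^t,\A_2^r$ are nonempty and \eqref{feasdual} has an optimal solution, then $S(t,r)$ is nonempty and is the set of optimal Lagrange multipliers of \eqref{feasdual}.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\A_1^t$ or $\A_2^r$ is empty, then so is $S(t,r)$, and the feasible point $(V,y)=(0,0)$ has value $+\infty$. Otherwise, replace $\rho_1$ by the function that equals $0$ on $\A_1^t$ and $+\infty$ elsewhere. This function is proper, lower semicontinuous, monotone and convex, so Assumption~\ref{ass} holds. The replacement turns $\tilde\alpha_1(V_1)$ into $\inf_{s\ge0}(s-\alpha_1(V_1,t))=-\alpha_1(V_1,t)$, and hence $(\D(r))$ into \eqref{feasdual}. The function $g$ becomes $0$ on $S(t,r)$ and $+\infty$ on the rest of $\W$. Now (i) is Theorem~\ref{thm1} and (ii) is Theorem~\ref{thm2}.
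\end{proof}

\section{An example}\label{ex}

We close by showing that the multiplier can identify the optimal portfolio even when the dual problem has no solution.

\begin{example}
Take a probability space with two equally likely outcomes, on which $\xi$ has the values $1$ and $-1$. Let $X=(1,1+\xi)^\T$, $U=1+\xi/2$, $r=-1$, and
\[
\rho_1(Y)=\E[-UY],\qquad\rho_2(Y)=\log\E[e^{-Y}].
\]
For $w\in\W$ we have $\rho_2(w^\T X)=-1+\log\cosh w_2$, so the only feasible portfolio is $w^*=(1,0)^\T$. By Theorems~\ref{thm1} and~\ref{thm2}, $d(r)=p(r)=-1$ and $w^*$ is the unique optimal Lagrange multiplier.

Suppose that $(V,y)$ solves $(\D(r))$. Since $\tilde\alpha_1(V_1)=\inf_Y\E[(V_1-U)Y]$, we must have $V_1=U$, and then $-\alpha_2(V_2,r)=y-1$. Let $s\in(0,1)$. Averaging the two components of the constraint with weights $1-s$ and $s$, and using $1+s\xi+\log\cosh s\in\A_2^r$, we find
\[
\frac s2+\E[V_2(1+s\xi)]\le y-1\le\E[V_2(1+s\xi)]+\E[V_2]\log\cosh s.
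\]
This is impossible for small $s$, because $\log\cosh s\le s^2/2$. Thus $(\D(r))$ has no optimal solution, and \citet[Theorem~4.11]{ararat} does not apply. Neither does Theorem~4.8 there: its Assumption~4.3 requires $\inf\{t\mid\alpha_1(1,t)\ge\E[-w^\T X]\}$ to be finite for $w\in\W$, whereas here $\alpha_1(1,t)=+\infty$ for every $t$.
\end{example}

\end{document}
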